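\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\a{{\alpha(\cdot,\cdot)}}
\def\e{\epsilon}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}

\begin{document}

\title{The Fundamental Theorem of Fractional Calculus
for Variable Orders and a Critical Length of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which variable orders $\alpha(t,\tau)\in(n-1,n)$ the
Riemann--Liouville integral inverts the Caputo derivative of the same order
exactly. Constant orders are not the only ones. A nonconstant $C^1$ order with
$\alpha(a,a)=\alpha_0$, for which both the left and the right inversion formulas
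hold on $[a,b]$, exists if and only if $\alpha_0<3/2$, $\alpha_0\neq1/2$ and
$b-a>\exp\psi(\max\{\alpha_0,n-\alpha_0\})$, where $\psi$ is the digamma function.
It can then be chosen of class $C^\infty$. If only one of the two formulas is
required, then, on a short interval, any analytic function avoiding the value
$1/2$ can be prescribed as $\alpha(t,t)$. The exclusion of $1/2$ is necessary.
\end{abstract}


\section{Introduction}

Fractional calculus of constant order rests on an inversion formula that goes
back to Abel: the integral of order $\alpha$, applied to the Caputo derivative
of order $\alpha$ of a function, returns that function minus a Taylor polynomial
\cite{SKM}. This is often called the fundamental theorem of fractional calculus.
When Samko and Ross allowed the order to be a function $\alpha(t)$, they found
that derivative and integral need no longer be inverse to each other
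\cite{Samko,SamkoRoss}.

Later work has dealt with this in two ways. The first is to accept a remainder,
or a different inverse. Zheng \cite{Zheng1} proved that, for $C^1$ orders in
$(0,1)$ of one or two variables, suitable compositions are equal to the identity
plus a weakly singular Volterra operator. For orders $\alpha(t-\tau)$, he showed
that the kernel has a Sonine associate and solved the corresponding Abel equation
\cite{Zheng2,Zheng3}. These are the results closest to ours. They do not decide
whether the associate can be the Riemann--Liouville kernel of the complementary
order. The second way is to change the operators. Garrappa, Giusti and Mainardi
\cite{GGM}, following Scarpi, vary the order in the Laplace domain, so that
inversion holds by construction.

Orders depending on two variables \cite{LH,OMT} leave room for a third
possibility. Tavares, Almeida and Torres \cite{TAT} define left and right
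integrals and derivatives of any order $\alpha(t,\tau)\in(n-1,n)$, and study
variational problems for a combination of the left and right Caputo derivatives.
For each half of this combined derivative, the fundamental theorem is one
equation in two variables, and the order is one unknown function of two
variables. It is therefore natural to try to solve the equation for the order.
We have not found this question, or any nonconstant solution, in the literature.

Our purpose is to show that nonconstant solutions exist and to determine when.
For $C^1$ orders that serve both halves at once, we obtain a necessary and
sufficient condition on $\alpha(a,a)$ and $b-a$, with a threshold at the order
$3/2$ and an explicit critical length. For one half alone, we prescribe the
instantaneous order $\alpha(t,t)$.

The text is arranged in the following way. Section~\ref{sec:FC} contains the
definitions and reduces the question to identities between kernels.
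In Section~\ref{sec:two}, we treat the two-sided problem (Theorem~\ref{thm:two}),
and in Section~\ref{sec:one} the one-sided problem (Theorem~\ref{thm:one}).
Examples are collected in Section~\ref{sec:examples}, and
Section~\ref{sec:conc} concludes. An appendix establishes the properties of a
Banach algebra used in Section~\ref{sec:one}.


\section{Fractional operators of variable order}
\label{sec:FC}

Let $B$ be the Beta function and $\psi=\Gamma'/\Gamma$, so that $\psi'>0$ on
$(0,\infty)$. For $r>0$, we write
$$
k_c(r)=\frac{r^{c-1}}{\Gamma(c)},\qquad
\dot k_c(r)=k_c(r)\bigl(\log r-\psi(c)\bigr),
$$
where a dot denotes differentiation in $c$. We put $I^cx=k_c*x$ for $c>0$, and
$I^0x=x$. Recall that $k_c*k_d=k_{c+d}$ and that $I^c$ is injective on $L^1$.

Fix $n\in\mathbb{N}$. An \emph{order} on $[a,b]$ is a continuous function
$\alpha$ from the triangle $a\leq\tau\leq t\leq b$ to $(n-1,n)$. Values outside
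this triangle play no role in the operators. We associate with $\alpha$ the kernels
$$
K(t,\tau)=k_{\alpha(t,\tau)}(t-\tau),\qquad
L(t,\tau)=k_{n-\alpha(t,\tau)}(t-\tau).
$$
Kernels are composed by $(K\circ L)(t,\tau)=\int_\tau^tK(t,s)L(s,\tau)\,ds$,
and $k_n$ also denotes the kernel $k_n(t-\tau)$.

\begin{definition}[Operators of variable order \cite{TAT}]
The left and right fractional integrals and Caputo derivatives are
\begin{align*}
{_aI_t^{\a}}x(t)&=\int_a^tK(t,\tau)x(\tau)\,d\tau,&
{^C_aD_t^{\a}}x(t)&=\int_a^tL(t,\tau)x^{(n)}(\tau)\,d\tau,\\
{_tI_b^{\a}}x(t)&=\int_t^bK(\tau,t)x(\tau)\,d\tau,&
{^C_tD_b^{\a}}x(t)&=(-1)^n\int_t^bL(\tau,t)x^{(n)}(\tau)\,d\tau.
\end{align*}
The left Riemann--Liouville derivative is
${_aD_t^{\a}}x(t)=\frac{d^n}{dt^n}\int_a^tL(t,\tau)x(\tau)\,d\tau$.
\end{definition}

\begin{definition}[Exact orders]
An order is \emph{left-exact} if
$$
{_aI_t^{\a}}\,{^C_aD_t^{\a}}x(t)=x(t)-\sum_{j=0}^{n-1}\frac{x^{(j)}(a)}{j!}(t-a)^j
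$$
for all $x\in C^n([a,b])$ and $t\in[a,b]$. It is \emph{right-exact} if, for all
such $x$ and $t$,
$$
{_tI_b^{\a}}\,{^C_tD_b^{\a}}x(t)=x(t)-\sum_{j=0}^{n-1}\frac{x^{(j)}(b)}{j!}(t-b)^j.
$$
It is \emph{exact} if it has both properties.
\end{definition}

\begin{lemma}
\label{lem:kernel}
An order is left-exact if and only if $K\circ L=k_n$ for $\tau<t$, and right-exact
if and only if $L\circ K=k_n$ for $\tau<t$. The latter is also equivalent to
${_aD_t^{\a}}\,{_aI_t^{\a}}x=x$ for all $x\in C([a,b])$.
\end{lemma}

\begin{proof}
By Fubini's theorem and Taylor's formula, the two properties say, respectively, that
$$
\int_a^t(K\circ L-k_n)(t,\tau)\,x^{(n)}(\tau)\,d\tau=0,\qquad
\int_t^b(L\circ K-k_n)(\tau,t)\,x^{(n)}(\tau)\,d\tau=0.
$$
Here $x^{(n)}$ is an arbitrary continuous function and the kernels are continuous
off the diagonal, which proves the first sentence. The identity $L\circ K=k_n$
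clearly implies the Riemann--Liouville formula. Conversely, apply that formula to
functions $x$ vanishing near $a$ and integrate $n$ times. We get
$\int_a^t(L\circ K-k_n)(t,\tau)x(\tau)\,d\tau=0$, and so $L\circ K=k_n$.
\end{proof}

\begin{remark}
\label{rem:sym}
By Lemma~\ref{lem:kernel}, both properties pass to subintervals. They are
interchanged when $\alpha$ is replaced by the order $\alpha(-\tau,-t)$ on
$[-b,-a]$. For $n=1$, they are also interchanged when $\alpha$ is replaced by
$1-\alpha$.
\end{remark}

The next proof uses the classical argument that identifies the commutant of the
integration operator (see, e.g., \cite{Dimovski}). Equation \eqref{eq:sonine} is
the Sonine condition, in the higher-order form of \cite{Luchko2}.

\begin{lemma}
\label{lem:conv}
An order is exact if and only if $\alpha(t,\tau)=f(t-\tau)$, where
\begin{equation}
\label{eq:sonine}
\int_0^rk_{f(s)}(s)\,k_{n-f(r-s)}(r-s)\,ds=k_n(r),\qquad 0<r\leq b-a.
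\end{equation}
\end{lemma}

\begin{proof}
For orders of the form $f(t-\tau)$, both identities of Lemma~\ref{lem:kernel}
reduce to \eqref{eq:sonine}. Let $\alpha$ be exact, take $a=0$, and let $A$ be the
operator on $C([0,b])$ with kernel $K$. Computing $K\circ L\circ K$ in two ways,
we get $AI^n=I^nA$. With $\varphi=A1$, it follows that $I^1Ax=\varphi*x$ for
$x=I^{nj}1$, $j\geq0$. These functions span the polynomials in $t^n$, which are
dense. Hence $\int_\tau^tK(s,\tau)\,ds=\varphi(t-\tau)$, and $K$ depends only on
$t-\tau$. For fixed $r>0$, the function $c\mapsto\log k_c(r)$ is strictly concave.
Thus the continuous function $\tau\mapsto\alpha(\tau+r,\tau)$ takes at most two
values, and is constant. The case $r=0$ follows by continuity.
\end{proof}

\begin{lemma}
\label{lem:diag}
Let $\alpha$ be a $C^1$ order and $\omega(t)=\alpha(t,t)$. If $\alpha$ is
right-exact, then
\begin{equation}
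\label{eq:diag}
(n-\omega)\,\partial_1\alpha+\omega\,\partial_2\alpha=0,
\quad\text{that is,}\quad
\omega\omega'=(2\omega-n)\,\partial_1\alpha,
\end{equation}
on the diagonal. If $\alpha$ is left-exact, the same holds with $\partial_1$ and
$\partial_2$ interchanged.
\end{lemma}

\begin{proof}
Fix $\tau<b$, and let $A_1=\alpha(\tau+\sigma r,\tau)$ and
$A_2=\alpha(\tau+r,\tau+\sigma r)$. For every $C^1$ order,
\begin{equation}
\label{eq:ratio}
\frac{(L\circ K)(\tau+r,\tau)}{k_n(r)}
=\int_0^1r^{A_1-A_2}\;\Gamma(n)\,k_{A_1}(\sigma)\,k_{n-A_2}(1-\sigma)\,d\sigma.
\end{equation}
As $r\to0$, we have
$r^{A_1-A_2}=1-r\log r\,[(1-\sigma)\partial_1\alpha+\sigma\partial_2\alpha+o(1)]$
uniformly in $\sigma$. The remaining factor differs by $O(r)$, in $L^1(0,1)$, from
the Beta density with parameters $\omega$ and $n-\omega$, whose mean is $\omega/n$.
If $\alpha$ is right-exact, the coefficient of $r\log r$ in \eqref{eq:ratio}
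vanishes, which is \eqref{eq:diag}. The left-exact case follows from
Remark~\ref{rem:sym}.
\end{proof}


\section{The two-sided fundamental theorem}
\label{sec:two}

Given $\alpha_0\in(n-1,n)$, we set
$$
q=\max\{\alpha_0,n-\alpha_0\},\qquad p=n-q\in(0,1),\qquad
\nu=q-p,\qquad \ell=e^{\psi(q)}.
$$
The number $\ell$ is the only zero of $\dot k_q$. Note that $0<\nu<1$ holds
precisely when $\alpha_0<3/2$ and $\alpha_0\neq1/2$.

\begin{theorem}[Existence of nonconstant exact orders]
\label{thm:two}
There is a nonconstant exact order of class $C^1$ on $[a,b]$, with
$\alpha(a,a)=\alpha_0$, if and only if
\begin{equation}
\label{eq:cond}
\alpha_0\in\left(0,\tfrac12\right)\cup\left(\tfrac12,1\right)\cup\left(1,\tfrac32\right)
\qquad\text{and}\qquad b-a>\ell.
\end{equation}
Every such order is a function of $t-\tau$ and equals $\alpha_0$ for
$t-\tau\leq\ell$. If \eqref{eq:cond} holds, there are uncountably many such orders
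of class $C^\infty$.
\end{theorem}

By Lemma~\ref{lem:conv}, we have to solve \eqref{eq:sonine}. Replacing $f$ by
$1-f$ if $\alpha_0<1/2$, we may write $f=q+h$ with $h(0)=0$. In terms of
$$
X(r)=k_{q+h(r)}(r)-k_q(r),\qquad Y(r)=k_p(r)-k_{p-h(r)}(r),
$$
equation \eqref{eq:sonine} becomes
\begin{equation}
\label{eq:XY}
k_p*X=k_q*Y+X*Y.
\end{equation}

\begin{proof}[Proof of necessity]
Let $h\in C^1([0,b-a])$ solve \eqref{eq:XY}. We first show that $h$ vanishes on
some interval $[0,\delta]$. The symbol $o(1)$ refers to $\delta\to0$, uniformly on
that interval.

Suppose that $\nu>0$. Since $h(r)=O(r)$ and $h'$ is bounded,
$$
X=(1+o(1))\,h\,k_q\log r,\qquad Y=(1+o(1))\,h\,k_p\log r,\qquad
Y'=O(r^{p-1}|\log r|).
$$
As $Y(0+)=0$, we have $Y=k_p*Z$ with $Z=k_{1-p}*Y'\in L^1$. Cancelling $k_p$ in
\eqref{eq:XY}, we get $X=I^\nu Y+Z*X$. Let $m=\sup_{0<r\leq\delta}|h(r)|/r$.
Because $rk_p=p\,k_{p+1}$ and $I^\nu k_{p+1}=rk_q/q$, and because $r^q|\log r|$
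increases near $0$,
$$
|I^\nu Y|\leq\Bigl(\frac pq+o(1)\Bigr)m\,r\,k_q|\log r|,\qquad
|Z*X|\leq 2\,\|Z\|_{L^1(0,\delta)}\,m\,r\,k_q|\log r|.
$$
Therefore $m\leq(p/q+o(1))m$, and $m=0$ for small $\delta$.

Suppose now that $\nu=0$, that is, $n=1$ and $p=q=1/2$. By the reflection formula,
$$
k_{1/2\pm h}(r)=\frac{\sqrt{\cos\pi h}}{\sqrt{\pi r}}\,e^{\pm u},\qquad
u=h\log r+\frac12\log\frac{\Gamma(1/2-h)}{\Gamma(1/2+h)}=h\,(\log r+O(1)).
$$
Put $t=r-s$. Symmetrizing \eqref{eq:sonine} in $s$ and $t$, we obtain
$$
\int_0^r\Bigl(\sqrt{\cos\pi h(s)\cos\pi h(t)}\,\cosh\bigl(u(s)-u(t)\bigr)-1\Bigr)
\frac{ds}{\sqrt{st}}=0.
$$
Since $\cosh y\geq1+y^2/2$ and $h^2=o(1)\,u^2$, this gives
$$
\int_0^r\bigl(u(s)-u(t)\bigr)^2\frac{ds}{\sqrt{st}}
\leq o(1)\int_0^r\bigl(u(s)^2+u(t)^2\bigr)\frac{ds}{\sqrt{st}}.
$$
Let $P$ and $Q$ be the $L^2$ norms of $u(s)$ and $u(t)$ for the measure
$(st)^{-1/2}(s+t)^{-2}\,ds\,dt$ on $\{0<t<s,\ s+t<\delta\}$. They are finite, as
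$u=O(r|\log r|)$. Integrating the last inequality against $r^{-2}dr$ over
$(0,\delta)$, we get $(P-Q)^2\leq o(1)(P^2+Q^2)$. The integrals of
$v^{-1/2}(1+v)^{-2}$ over $(0,1)$ and $(1,\infty)$ are $\pi/4+1/2$ and $\pi/4-1/2$, so
$$
P^2\geq\Bigl(\frac\pi4+\frac12\Bigr)\int_0^{\delta/2}\frac{u(s)^2}{s^2}\,ds,\qquad
Q^2\leq\Bigl(\frac\pi4-\frac12\Bigr)\int_0^{\delta/2}\frac{u(s)^2}{s^2}\,ds.
$$
Thus $Q\leq P/2$. For small $\delta$, this forces $P=0$, and $h=0$ near $0$.

Assume that $h\not\equiv0$, and let $[0,r_0]$ be the largest initial interval on
which $h$ vanishes. Then $0<r_0<b-a$. For $r<2r_0$, we have $X*Y=0$, and so
$X=I^\nu Y$. Write $\rho=r-r_0$. Since $h$ is $C^1$, we have $h=o(\rho)$. By the
choice of $r_0$, the number $m=\sup_{0<\rho\leq\delta}|h|/\rho$ is positive for
every small $\delta>0$. We exclude three cases.

(i) If $\nu=0$, then $0=X-Y=h^2\bigl(\ddot k_{1/2}(r)+O(h^2)\bigr)$. The zeros of
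$$
\ddot k_{1/2}(r)=k_{1/2}(r)\bigl[(\log r-\psi(1/2))^2-\psi'(1/2)\bigr]
$$
are simple. Hence $|\ddot k_{1/2}(r)|\geq c\rho$ for some $c>0$ and all small
$\rho>0$, and $m=0$.

(ii) If $\nu>0$ and $r_0\neq\ell$, then $|X|\geq c|h|$ and $|Y|\leq C|h|$ near
$r_0$. Hence $m\leq C\delta^\nu m$, and $m=0$.

(iii) If $\nu\geq1$ and $r_0=\ell$, then $h=o(\rho)$ implies
$X=(1+o(1))\,k_q(\ell)\rho h/\ell$ and $Y=(1+o(1))\,\dot k_p(\ell)h$. Therefore
$$
m\leq(1+o(1))\,\frac{\ell\,\dot k_p(\ell)}{k_q(\ell)}\,
\frac{\delta^{\nu-1}}{\Gamma(\nu+2)}\,m.
$$
For $\nu>1$, this gives $m=0$. For $\nu=1$, we have $p=1/2$, $q=3/2$ and
$\ell\,\dot k_p(\ell)/k_q(\ell)=\frac12(\psi(3/2)-\psi(1/2))=1$. The factor in front
of $m$ then tends to $1/2$, and again $m=0$.

The only remaining possibility is $0<\nu<1$ and $r_0=\ell<b-a$.
\end{proof}

The converse is suggested by the model equation $\rho\,y=I^\nu y$. For $0<\nu<1$,
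it is solved by the one-sided stable density with Laplace transform
$\exp(-s^{1-\nu}/(1-\nu))$, which vanishes to infinite order at $0$. We construct
a solution of \eqref{eq:XY} that leaves zero in the same manner.

\begin{proof}[Proof of sufficiency]
Assume \eqref{eq:cond}. We take $h=0$ on $[0,\ell]$ and regard $h$, $X$ and $Y$ as
functions of $\rho=r-\ell\in[0,T]$, extended by zero to $\rho<0$. Here $T\geq b-a$
is an integer multiple of $\ell$. Since $\dot k_q(\ell)=0$, Taylor's formula shows that
\begin{equation}
\label{eq:calXY}
\mathcal X(\rho,\zeta)=\frac{(k_{q+\rho\zeta}-k_q)(\ell+\rho)}{\rho^2},\qquad
\mathcal Y(\rho,\zeta)=\frac{(k_p-k_{p-\rho\zeta})(\ell+\rho)}{\rho}
\end{equation}
are smooth, also at $\rho=0$. They vanish for $\zeta=0$, where their
$\zeta$-derivatives are $\dot k_q(\ell+\rho)/\rho$ and $\dot k_p(\ell+\rho)$. Both
derivatives are positive on $[0,T]$. So $\xi=\mathcal X(\rho,\zeta)$ has a smooth
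inverse $\zeta=\Xi(\rho,\xi)$, with $\Xi(\rho,0)=0$, for $\rho\in[0,T]$ and
$|\xi|\leq\e_0$. Put $\Psi(\rho,\xi)=\mathcal Y(\rho,\Xi(\rho,\xi))$. After decreasing
$\e_0$, we extend $\Psi$ smoothly to all real $\xi$ so that
$0<c\leq\partial_\xi\Psi\leq C$.

It suffices to find a smooth solution, with $|X|\leq\e_0\rho^2$, of
\begin{equation}
\label{eq:system}
X=I^\nu Y+F,\qquad Y=\rho\,\Psi(\rho,X/\rho^2),\qquad
F(\rho)=(k_{1-p}*X*Y')(\rho-\ell).
\end{equation}
Indeed, $(k_p*F)(\rho)=(X*Y)(\rho-\ell)$, which is the last term of \eqref{eq:XY}
in the new variable. Hence $h=\rho\,\Xi(\rho,X/\rho^2)$ will solve \eqref{eq:XY}.
Fix $0<\e\leq1$. The positive constants below do not depend on $\e$, nor on the
index $m$.

\emph{Step 1: a nonzero solution on $[0,\ell]$.} On this interval, $F=0$. Choose a
continuous function $\chi\geq0$, not identically zero, supported in $[1,2]$. For an
integer $m>2/\ell$ and a number $\gamma\geq0$, consider
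$$
X_m(\rho)=\gamma\chi(m\rho)+I^\nu Y_m(\rho),\qquad Y_m=\rho\,\Psi(\rho,X_m/\rho^2),
$$
with $X_m=Y_m=0$ on $[0,1/m]$. On $[1/m,\ell]$, this is a weakly singular Volterra
equation with a Lipschitz nonlinearity. Picard iteration gives a continuous
nonnegative solution, depending continuously on $\gamma$, and
$$
cX_m/\rho\leq Y_m\leq CX_m/\rho.
$$
The solution is zero for $\gamma=0$, and $X_m\geq\gamma\chi(m\rho)$. We can
therefore choose $\gamma=\gamma_m$ such that $\int_0^\ell Y_m=\e$.

Let $S(\rho)=\int_0^\rho Y_m$. As $\nu<1$, the kernel $k_\nu$ decreases, and
$S'\geq c\rho^{-1}I^\nu Y_m\geq c\rho^{\nu-2}S$. Integrating from $\rho$ to $\ell$,
we find
$$
S(\rho)\leq C\e\exp(-c\rho^{\nu-1}).
$$
Consequently, $\int_0^\ell\rho^{-N}Y_m\,d\rho\leq C_N\e$ for every $N\geq0$. Also,
$S(2/m)\geq c\gamma_m$, so $\gamma_m\leq C_N\e\,m^{-N}$ and
$\gamma_m\chi(m\rho)\leq C_N\e\rho^N$. The equation now yields
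$$
\rho^{-N}Y_m\leq C_N\e+C\,I^\nu\bigl(\rho^{-N-1}Y_m\bigr).
$$
We iterate this $j$ times, where $j\nu\geq1$. Since $I^{j\nu}$ maps $L^1$ into
$L^\infty$, the functions $X_m$ and $Y_m$ satisfy
\begin{equation}
\label{eq:flat}
|X(\rho)|+|Y(\rho)|\leq C_N\,\e\,\rho^N\qquad\text{for every }N\geq0.
\end{equation}
The functions $I^\nu Y_m$ are thus bounded and equicontinuous, and $\gamma_m\to0$.
Along a subsequence, $X_m$ converges uniformly, and $Y_m$ converges pointwise and
boundedly. The limit is a continuous solution of \eqref{eq:system} on $[0,\ell]$
that satisfies \eqref{eq:flat} and $\int_0^\ell Y=\e$.

\emph{Step 2: smoothness.} Let $T'\leq T$, and let $\|\cdot\|_s$ be the H\"older
norm of order $s\geq0$ on $(-\infty,T']$. Suppose that continuous $X$ and $Y$
satisfy \eqref{eq:flat} and the first two equations of \eqref{eq:system} on
$[0,T']$, with $\|F\|_s=O(\e)$ for all $s$. We claim that
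\begin{equation}
\label{eq:smooth}
\|X\|_s+\|X/\rho^2\|_s+\|Y\|_s=O(\e)\qquad\text{for all }s.
\end{equation}
We use the Hardy--Littlewood theorem, applied to a function and its derivatives,
in the following form: $\|I^\nu Y\|_{s'}\leq C\|Y\|_s$ for $s'<s+\nu$, if $Y$
vanishes for $\rho\leq0$ \cite[\S3.1]{SKM}.

Assume that $\|Y\|_s=O(\e)$, which is true for $s=0$. Then $\|X\|_{s'}=O(\e)$ for
$s'=s+2\nu/3$. Split $X/\rho^2$ by a dyadic partition of unity. The piece supported
where $\rho\sim2^{-j}$ has $\|\cdot\|_{s'}$ norm $O(\e\,2^{j(s'+2)})$. By
\eqref{eq:flat}, its supremum is $O(\e\,2^{-jN})$ for every $N$. Interpolating and
summing over $j$, we get $\|X/\rho^2\|_{s+\nu/2}=O(\e)$. Since $\Psi$ is smooth and
$\Psi(\rho,0)=0$, also $\|Y\|_{s+\nu/2}=O(\e)$. Induction proves \eqref{eq:smooth}.

\emph{Step 3: continuation.} Suppose that we have a solution on $[0,j\ell]$, where
$\ell\leq j\ell<T$, satisfying \eqref{eq:flat} and \eqref{eq:smooth}. It determines
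$F$ on $[0,(j+1)\ell]$, and $\|F\|_s=O(\e^2)$ there for all $s$. On
$[j\ell,(j+1)\ell]$, system \eqref{eq:system} is again a Volterra equation with a
Lipschitz nonlinearity. It has a continuous solution, which is $O(\e)$ by Gronwall's
inequality. So \eqref{eq:flat} holds on $[0,(j+1)\ell]$, and Step~2 gives
\eqref{eq:smooth}. After finitely many steps, we reach $T$.

For small $\e$, we have $|X|\leq\e_0\rho^2$. The function $h=\rho\,\Xi(\rho,X/\rho^2)$
is smooth across $\rho=0$ and is $O(\e)$, so that $q+h\in(n-1,n)$. It is not
identically zero. By the necessity part, its largest initial interval of zeros ends
at $r=\ell<b-a$, so it is nonconstant for $0\leq r\leq b-a$. Finally, uniqueness for
the Volterra equation away from $\rho=0$ shows that the values of $h$ near $\rho=0$
determine $\int_0^\ell Y=\e$. Different values of $\e$ therefore give different
orders on $[a,b]$.
\end{proof}


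\section{The one-sided fundamental theorem}
\label{sec:one}

An exact order is constant on the diagonal. The combined derivative of \cite{TAT},
however, allows different orders in its two halves, and then each order has to
satisfy only one formula. This leaves much more freedom.

\begin{theorem}[Prescribing the instantaneous order]
\label{thm:one}
Let $\omega$ be a nonconstant real-analytic function near $a$, with
$\omega(a)\in(n-1,n)$. There exist $b>a$ and a right-exact order of class $C^1$ on
$[a,b]$, with $\alpha(t,t)=\omega(t)$, if and only if $\omega(a)\neq1/2$. The same
is true for left-exact orders. In particular, there is no restriction when $n\geq2$.
\end{theorem}

We shall find the order as a superposition of powers of $\tau$ and $r=t-\tau$.
For $0<\eta<1/4$ and $0<R<1$, let
$$
\Omega=\{(\tau,r):r>0,\ |\tau|+r/\eta<R\},\qquad
\Sigma=\{0\}\cup\{z\in\mathbb C:|z|<(1+\eta)\operatorname{Re}z\}.
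$$
For $j\in\mathbb N_0$ and $z\in\Sigma$, we write $x=\operatorname{Re}z$ and
$$
w(j,z)=R^{j+x}\,\eta^x\binom{j+x}{j}^{-1}.
$$
Let $\A$ be the space of functions on $\Omega$ of the form
$F(\tau,r)=\int\tau^jr^z\,d\mu(j,z)$, where $w\mu$ is a finite complex measure on
$\mathbb N_0\times\Sigma$. The norm $\|F\|$ is the infimum of $\int w\,d|\mu|$ over
all such representations. For integer exponents, norms of this type are familiar from
Banach algebra proofs of the Cauchy--Kovalevskaya theorem \cite{Wagschal}. The
following lemma is proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:alg}
The space $\A$ is a Banach algebra with $\|1\|=1$, and the following hold.
\begin{enumerate}
\item[(a)] We have $|\tau^jr^z|\leq w(j,z)\bigl((|\tau|+r/\eta)/R\bigr)^{j+x}$.
If $F\in\A$, then $|F|\leq\|F\|$, and $rF$ extends to a $C^1$ function on
$\{r\geq0,\ |\tau|+r/\eta\leq R/2\}$.
\item[(b)] The functions $\tau$, $r$, $\lambda=r\log r$ and $\vartheta=1/\log r$
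belong to $\A$. For fixed $\eta$, their norms tend to $0$ as $R\to0$.
\item[(c)] For $0<\sigma<1$, let $P_\sigma F(\tau,r)=F(\tau,\sigma r)$ and
$S_\sigma F(\tau,r)=F(\tau+\sigma r,(1-\sigma)r)$. Then $\|P_\sigma\|\leq1$,
$\|S_\sigma\|\leq(1-\eta)^{-1}$, and
$$
\|S_\sigma(\tau^jr^z)\|\leq(1-\eta)^{-1}(1-\sigma)^{(1-\eta)x}\,w(j,z).
$$
\item[(d)] The map $z\mapsto r^z\in\A$ is continuous on $\Sigma\setminus\{0\}$,
and $P_\sigma$ and $S_\sigma$ are strongly continuous in $\sigma$.
\end{enumerate}
\end{lemma}

Part (d) allows us to treat the $\A$-valued integrals below as Bochner integrals.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $\omega(a)=1/2$, then $n=1$. By Lemma~\ref{lem:diag}, the function $2\omega-1$
would satisfy a linear homogeneous differential equation with a continuous
coefficient, and so would vanish identically. This proves necessity.

For sufficiency, take $a=0$. By Remark~\ref{rem:sym}, it is enough to construct a
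right-exact order on some interval $[-\delta,\delta]$, assuming that $\omega(0)>n/2$.
In this proof, $q=\omega$ and $p=n-\omega$ are functions, with values $q_0$ and $p_0$
at $0$. Thus $0<p_0<1$ and $p_0<q_0$. The parameter $\eta$ will be chosen small in
terms of $p_0$ and $q_0$, and $o(1)$ refers to $R\to0$ with $\eta$ fixed. By
Lemma~\ref{lem:alg}(b), a convergent power series in $\tau,r,\lambda,\vartheta$
belongs to $\A$ for small $R$, and differs from its constant term by $o(1)$ in norm.

\emph{Step 1: the equation.} We look for a real-valued $g\in\A$ such that
$$
\alpha(\tau+r,\tau)=q(\tau)+r\,g(\tau,r)
$$
is right-exact. Regarding kernels as functions of $(\tau,r)$, we write
$K=k_{q(\tau)}(r)(1+\lambda u)$ and $L=k_{p(\tau)}(r)(1+\lambda v)$. Since
$1+\lambda u=e^{\lambda g}\,\Gamma(q)/\Gamma(q+rg)$ and $r=\lambda\vartheta$,
$$
u=u(g)=g\left[\frac{e^{\lambda g}-1}{\lambda g}\,\frac{\Gamma(q)}{\Gamma(q+rg)}
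+\frac{\vartheta}{rg}\left(\frac{\Gamma(q)}{\Gamma(q+rg)}-1\right)\right].
$$
The bracket is a convergent power series in $\tau,\vartheta,\lambda g,rg$ with
constant term $1$. The same formula with $p$ and $-g$ gives $v(g)$. So, on any ball
of fixed radius centred at $0$, the maps $u(g)-g$ and $v(g)+g$ vanish at $0$ and
have Lipschitz constants $o(1)$.

Following the approximate inversion in \cite{Zheng1}, we compose $L\circ K=k_n$ on
the left with $M(t,\tau)=k_{1-p(t)}(t-\tau)$. Put $d=p(\tau)-p(\tau+r)$. Then $d/r$
is analytic and $r^d=e^{\lambda d/r}$. We have $M\circ k_n=k_{1+q(\tau+r)}(r)$ and
\begin{equation}
\label{eq:N}
N:=M\circ L=\frac{r^d}{\Gamma(1+d)}+\int_0^1m_\xi\,P_\xi(\lambda v)\,d\xi,\qquad
m_\xi=r^d\,\frac{\xi^{p(\tau)-1}(1-\xi)^{-p(\tau+r)}}{\Gamma(p(\tau))\,\Gamma(1-p(\tau+r))}.
\end{equation}
In particular, $N\to1$ as $r\to0$. Write $\vartheta\,\partial_rN=Z_0+Z[v]$, according
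to the two terms of $N$, and define $G$ by
$\partial_r(M\circ k_n)=k_{q(\tau)}(r)(1+\lambda G)$. Explicitly,
\begin{align*}
Z_0&=\frac{r^d}{\Gamma(1+d)}\Bigl[q'(\tau+r)\bigl(1-\vartheta\psi(1+d)\bigr)
+\vartheta\,\frac dr\Bigr],\\
1+\lambda G&=\frac{r^d\,\Gamma(q(\tau))}{\Gamma(q(\tau+r))}
\Bigl[1+\frac{q'(\tau+r)}{q(\tau+r)}\bigl(\lambda-r\,\psi(1+q(\tau+r))\bigr)\Bigr].
\end{align*}
The last right-hand side is a power series in $\tau,r,\lambda$ that equals $1$ when
$r=\lambda=0$. Hence $Z_0$ and $G$ are convergent power series in
$\tau,r,\lambda,\vartheta$, and their norms are $O(1)$.

Next, $P_\xi(\lambda\tau^jr^z)=\xi^{1+z}(\log r+\log\xi)\,\tau^jr^{1+z}$. If $\mu$
represents $v$, differentiation gives
\begin{equation}
\label{eq:Z}
Z[v]=\int\tau^jr^z\,\Theta_z\,d\mu,\qquad
\Theta_z=\int_0^1\xi^{1+z}m_\xi\bigl[(1+\vartheta\log\xi)(1+z+E_\xi)+\vartheta\bigr]d\xi,
\end{equation}
where
$$
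E_\xi=\frac{r\,\partial_rm_\xi}{m_\xi}
=d-p'(\tau+r)\bigl[\lambda+r\log(1-\xi)-r\,\psi(1-p(\tau+r))\bigr].
$$
We have $\|E_\xi\|\leq o(1)(1+|\log(1-\xi)|)$ and $|1+z|\leq(1+\eta)(1+x)$. Also,
both $\|\xi^F\|$ and $\|1+F\log\xi\|$ are at most $\xi^{-\|F\|}$ for $F\in\A$. Thus,
for small $R$ and all $z\in\Sigma$,
\begin{equation}
\label{eq:Theta}
\|\Theta_z\|\leq(1+\eta)^2(1+x)\,
\frac{B(1+x+p_0-\eta,\,1-p_0-\eta)}{\Gamma(p_0)\Gamma(1-p_0)}.
\end{equation}
The function $Z[v]$ need not belong to $\A$. However, by \eqref{eq:Theta} and
Lemma~\ref{lem:alg}(a), the integrals in \eqref{eq:Z} are dominated on each set
$|\tau|+r/\eta\leq R'<R$. This justifies the differentiation and shows that $Z[v]$
is continuous and bounded on these sets.

It follows that $N(t,s)=1+\int_s^t\partial_1N(t',s)\,dt'$, with
$\partial_1N=O(|\log r|)$. By Fubini's theorem, $N\circ K$ is the primitive in $t$ of
$K+(\partial_1N)\circ K$ that vanishes at $t=\tau$. So the identity
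$N\circ K=M\circ k_n$ follows from $K+(\partial_1N)\circ K=\partial_r(M\circ k_n)$.
We substitute $s=\tau+\sigma r$, subtract $k_{q(\tau)}(r)$ and divide by
$\lambda k_{q(\tau)}(r)$. The last equation becomes
\begin{equation}
\label{eq:fix}
u+\B\bigl(Z_0+Z[v],\,1+\lambda u\bigr)=G,
\end{equation}
where
$$
\B(Z,F)=\int_0^1\bigl(1+\vartheta\log(1-\sigma)\bigr)\,\sigma^{q(\tau)-1}\,
(S_\sigma Z)(P_\sigma F)\,d\sigma.
$$

\emph{Step 2: the contraction.} For small $R$, the product of the first two factors
in this integral has norm at most $\sigma^{q_0-1-\eta}(1-\sigma)^{-\eta}$. Hence
$\|\B(Z_0,F)\|\leq C\|F\|$. Since $S_\sigma$ is multiplicative,
Lemma~\ref{lem:alg}(c) and \eqref{eq:Theta} give
$$
\|\B(\tau^jr^z\Theta_z,F)\|\leq\kappa_\eta(x)\,w(j,z)\,\|F\|,
$$
with
$$
\kappa_\eta(x)=\frac{(1+\eta)^2}{(1-\eta)^2}\,(1+x)\,
\frac{B(1+x+p_0-\eta,\,1-p_0-\eta)\;B\bigl(q_0-\eta,\,(1-\eta)(1+x)\bigr)}
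{\Gamma(p_0)\Gamma(1-p_0)}.
$$
As $\eta\to0$, this converges, locally uniformly in $x\geq0$, to
$$
\kappa_0(x)=\frac{\Gamma(q_0)\,\Gamma(1+x+p_0)}{\Gamma(p_0)\,\Gamma(1+x+q_0)}
\leq\kappa_0(0)=\frac{p_0}{q_0}<1.
$$
Moreover, Stirling's formula gives $\kappa_\eta(x)\leq C(1+x)^{p_0-q_0+2\eta}$,
uniformly for small $\eta$. We can therefore fix $\eta$ such that
$\kappa=\sup_{x\geq0}\kappa_\eta(x)<1$. Integrating with respect to $\mu$, we obtain
$\B(Z[v],F)\in\A$ and
$$
\|\B(Z[v],F)\|\leq\kappa\,\|v\|\,\|F\|.
$$

The solutions of \eqref{eq:fix} are the fixed points of
$$
\mathcal T(g)=g-u(g)-\B\bigl(Z_0+Z[v(g)],\,1+\lambda u(g)\bigr)+G.
$$
This map preserves real-valued functions, and $\|\mathcal T(0)\|\leq C_0$, with $C_0$
independent of small $R$. On the ball $\|g\|\leq2C_0/(1-\kappa)$, its Lipschitz
constant is at most $\kappa+o(1)$. For small $R$, it is a contraction of this ball
into itself, and has a real-valued fixed point. By Lemma~\ref{lem:alg}(a), the
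corresponding $\alpha$ is a $C^1$ order on some interval $[-\delta,\delta]$, and
$\alpha(t,t)=\omega(t)$.

\emph{Step 3: cancelling $M$.} We have shown that $M\circ\phi=0$, where
$\phi=L\circ K-k_n$. By \eqref{eq:ratio}, $\phi$ is bounded. We conclude with the
extremum principle for Caputo derivatives (cf.\ \cite{Luchko1}). Fix $\tau$, and let
$\Phi(t)=\int_\tau^t\phi(s,\tau)\,ds$. If $\Phi$ attained a positive maximum over
$[\tau,\delta]$ at $t$, integration by parts would give
$$
\Gamma(1-p(t))\,(M\circ\phi)(t,\tau)=\frac{\Phi(t)}{(t-\tau)^{p(t)}}
+p(t)\int_\tau^t\frac{\Phi(t)-\Phi(s)}{(t-s)^{1+p(t)}}\,ds>0.
$$
The same argument applies to $-\Phi$. Hence $\phi=0$, and $\alpha$ is right-exact.
\end{proof}


\section{Examples}
\label{sec:examples}

Examples~\ref{ex:1} and \ref{ex:2} concern Theorem~\ref{thm:two}, and
Example~\ref{ex:3} concerns Theorem~\ref{thm:one}.

\begin{example}
\label{ex:1}
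Letting $\alpha_0$ vary in \eqref{eq:cond}, we see that $[a,b]$ carries a nonconstant
exact $C^1$ order if and only if
$$
n=1\ \text{ and }\ b-a>e^{\psi(1/2)}\approx0.1404,\qquad\text{or}\qquad
n=2\ \text{ and }\ b-a>e^{\psi(1)}\approx0.5615.
$$
For $n\geq3$, there is none on any interval. On $[0,1]$, the condition on the length
is $\psi(q)<0$. So the possible values of $\alpha_0$ are exactly those in
$(0,x_*)\setminus\{1/2,1\}$, where $x_*\approx1.4616$ is the point at which $\Gamma$
attains its minimum on $(0,\infty)$.
\end{example}

\begin{example}
\label{ex:2}
In Theorem~\ref{thm:two}, the class $C^1$ cannot be replaced by the Lipschitz class.
Let $\alpha_0>3/2$, so that $\nu>1$. Take $h=0$ for $r\leq\ell$, and
$h=\delta s\,\zeta(s)$ for $r=\ell+\delta s$, where $0\leq s\leq1$ and $\delta<\ell$.
With the functions \eqref{eq:calXY}, equation \eqref{eq:XY} reads
$$
\mathcal X(\delta s,\zeta(s))=(\delta s)^{\nu-1}\int_0^1k_\nu(1-\sigma)\,\sigma\,
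\mathcal Y\bigl(\sigma\delta s,\zeta(\sigma s)\bigr)\,d\sigma.
$$
Consider it in the Banach space of functions $\zeta\in C([0,1])\cap C^1((0,1])$ with
finite norm $\sup|\zeta|+\sup|s\zeta'|$. Both sides, and their derivatives with
respect to $\zeta$, are continuous in $(\delta,\zeta)$ for $\delta\geq0$. For
$\delta=0$, the equation is
$$
k_q(\ell)\left(\frac{\zeta}{\ell}-\frac{\psi'(q)}{2}\,\zeta^2\right)=0,
$$
which has the simple root $\zeta=2/(\ell\,\psi'(q))$. The implicit function theorem
gives a nearby solution for small $\delta>0$. We obtain a nonconstant exact Lipschitz
order on $[0,\ell+\delta]$, with a corner along $t-\tau=\ell$.
\end{example}

\begin{example}
\label{ex:3}
Let $n=2$ and $\omega(t)=3/2+t$. Theorem~\ref{thm:one} provides a left-exact order
$\alpha$ and a right-exact order $\beta$ on some interval $[0,b]$, both equal to
$\omega$ on the diagonal. Each half of the combined derivative
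$\gamma_1\,{^C_0D_t^{\a}}+\gamma_2\,{^C_tD_b^{\beta(\cdot,\cdot)}}$ then obeys the
fundamental theorem. By Lemma~\ref{lem:diag}, as $t\to0$,
$$
\alpha(t,\tau)=\frac{3-t+3\tau}{2}+o(t),\qquad
\beta(t,\tau)=\frac{3+3t-\tau}{2}+o(t).
$$
In general, that lemma requires the two partial derivatives on the diagonal to have
opposite signs, unless both vanish. So no nonconstant $C^1$ order depending on $t$
alone, or on $\tau$ alone, is left-exact or right-exact. Neither are the orders
$(t^2+\tau^2)/4$ and $(t+\tau)/3$ used in \cite{TAT}, on any subinterval of $(0,1]$.
\end{example}


\section{Conclusion}
\label{sec:conc}

The fundamental theorem of fractional calculus can hold for nonconstant orders, with
no change in the operators and no remainder. For the two-sided theorem and $C^1$
orders, we determined all instantaneous orders and all lengths of interval for which
this happens. For the one-sided theorem, we determined which analytic instantaneous
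orders occur locally. We have not proved uniqueness in Theorem~\ref{thm:one}, nor that
the family constructed in Theorem~\ref{thm:two} contains every solution. For merely
continuous exact orders, we have only the reduction in Lemma~\ref{lem:conv}.


\appendix

\section{The Banach algebra $\A$}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Write $b(j,x)=\binom{j+x}{j}=\prod_{m=1}^j(1+x/m)$. For $x,y\geq0$,
$$
b(i,x)\,b(j,y)\leq b(i+j,x+y).
$$
This is clear if $ij=0$. Otherwise, it follows by induction on $i+j$, because
$\min\{x/i,y/j\}\leq(x+y)/(i+j)$. Thus $w$ is submultiplicative on the semigroup
$\mathbb N_0\times\Sigma$, and the measures with $\int w\,d|\mu|<\infty$ form a Banach
algebra under convolution.

For $0\leq s<1$, we have
$$
(1-s)^{-x-1}=\sum_{m\geq0}b(m,x)s^m\geq\frac{b(j,x)s^j}{1-s},
$$
so that $b(j,x)s^j(1-s)^x\leq1$. Taking $s=|\tau|/(|\tau|+r/\eta)$ gives the first
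inequality in (a), even for complex $\tau$. Hence $|F|\leq\|F\|$, and the measures
representing $0$ form a closed ideal. The quotient is $\A$, which is therefore a
Banach algebra, and $\|1\|=1$.

On the set $|\tau|+r/\eta\leq R/2$, the same inequality and Cauchy's estimate bound
$\tau^jr^z$, $\partial_\tau(\tau^jr^z)$ and $r\partial_r(\tau^jr^z)$ by a constant
multiple of $w(j,z)$. All three functions extend continuously to $r=0$. By dominated
convergence, so do $F$, $\partial_\tau F$ and $r\partial_rF$. This completes (a).

We have $\|\tau\|\leq R$ and $\|r\|\leq\eta R$. From $\vartheta=-\int_0^\infty r^x\,dx$,
we get $\|\vartheta\|\leq1/|\log(\eta R)|$. Cauchy's formula
$$
r^z=\frac1{2\pi i}\oint\frac{r^\zeta}{\zeta-z}\,d\zeta,
$$
taken over small circles in the open set $\Sigma\setminus\{0\}$, shows that
$z\mapsto r^z\in\A$ is holomorphic there. Its derivative at $z=1$ is $\lambda$, and a
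circle of radius less than $1/2$ gives $\|\lambda\|\leq C_\eta R^{1/2}$. This proves
(b) and the first part of (d).

Both substitutions in (c) map $\Omega$ into itself, and
$$
P_\sigma(\tau^jr^z)=\sigma^z\tau^jr^z,\qquad
S_\sigma(\tau^jr^z)=(1-\sigma)^z\sum_{m=0}^j\binom jm\sigma^m\tau^{j-m}r^{z+m}.
$$
Since $\binom jm\,w(j-m,z+m)=\eta^m\,b(m,x)\,w(j,z)$, we obtain
$$
\|S_\sigma(\tau^jr^z)\|\leq(1-\sigma)^x(1-\eta\sigma)^{-x-1}\,w(j,z).
$$
The stated estimate follows from $1-\eta\sigma\geq\max\{1-\eta,(1-\sigma)^\eta\}$.
Integration with respect to a representing measure gives the bounds on $P_\sigma$ and
$S_\sigma$. The images of a monomial depend continuously on $\sigma$, and dominated
convergence gives the second part of (d).
\end{proof}


\end{document}
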